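# On function-space descriptions of non-linear models: when and why the predictions determine the tangent kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant tangent kernel lets us describe training by a closed system of equations for the predictions, with the parameters eliminated. This work determines all models that admit such a description. We consider any real-analytic model with finitely many parameters whose tangent features do not lie on an algebraic curve, trained by gradient flow with any analytic preconditioner. We prove that the predictions determine the tangent kernel if and only if the model is, locally, a linear model on a space of constant curvature followed by an output non-linearity. Every such model is a kernel machine for its initial tangent kernel, with one extra feature. For plain gradient flow on $\mathbb R^p$ it is a single neuron over a fixed feature map. Hidden state variables do not help until there are about as many of them as samples: if $n$ predictions of a large model can be closed with at most $n-2$ extra variables, its features are still fixed. This threshold is exact, since phase retrieval closes with $n-1$.

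## 1 Introduction

When a model $f(w;x)$ is trained by gradient flow on a loss $\mathcal L$, its predictions $f_i=f(w;x_i)$ obey

$$\dot f_i=-\sum_{j=1}^n K_{(x_i,x_j)}(w)\,\frac{\partial\mathcal L}{\partial f_j},\qquad K_{(x,z)}(w)=\nabla_wf(w;x)^T\nabla_wf(w;z).\tag{1}$$

Jacot, Gabriel and Hongler [1] found that the tangent kernel $K$ of a very wide network stays constant. Eq. (1) is then a *closed* system of $n$ equations in which the parameters no longer appear.

Liu, Zhu and Belkin [2] located the cause in the model itself. They observed that the kernel is constant exactly when the model is linear in $w$, and showed that wide networks become linear because their Hessian vanishes. They also showed that a non-linearity $\varphi$ on the output destroys constancy. However, an invertible $\varphi$ does not destroy closure. It multiplies the kernel by derivatives of $\varphi$, and these are functions of the predictions.

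So constancy is not what limits function-space theory, and we are led to a broader question: *for which models do the predictions determine the tangent kernel?* A model of this kind whose features adapted to the data would give a theory of feature learning as economical as the NTK. We show that there is no such model.

**Closed models are linear models of constant curvature.** Suppose Eq. (1) closes for one sample size $n\ge2$ below the capacity of the model, on an open set of parameters, however small. We prove (Theorem 3.1) that

$$f(w;x)=\varphi_x\big(\langle\Phi(x),\theta(w)\rangle+a(x)\,\theta_0(w)\big).$$

Here $\Phi$ is the tangent feature map at initialization, $a$ is a single additional feature, and $(\theta,\theta_0)$ moves by gradient flow on a flat, spherical or hyperbolic space. Up to the output non-linearity, the kernel changes by a term of rank at most two, and the trained model obeys a representer theorem (Corollary 5.1). No architecture is assumed.

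**Hidden variables do not help until there are $n-1$ of them.** One may try to close the equations by tracking further quantities, such as weight norms or other order parameters. We allow any such quantities, even ones tailored to the training set. With at most $n-2$ of them, a sufficiently large model still has fixed features (Theorem 4.1). With $n-1$ of them one can describe phase retrieval, a network with two hidden neurons (Proposition 4.1).

As in [2], the explanation lies in the Hessian of the model. A constant kernel forces the Hessian to vanish. We show that a kernel determined by the predictions forces it to be a multiple of the identity plus a multiple of $\nabla f\,\nabla f^T$.

### 1.1 Discussion and related work

**Are there not many known closed dynamics?** Balanced deep linear networks induce a closed flow on the end-to-end map [3]. Commuting parametrizations induce mirror flows [4], and quadratic models close on summary statistics [5]. The closest work we know is that of Marcotte, Peyré and Gribonval [6], who give criteria for gradient flow to close on a given lifted variable. In these results the state describes the whole function, so its dimension grows with the model. We ask for a state whose size is set by the training set, as in NTK theory, and we classify the models that have one.

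**What about theories of feature learning?** The neural tangent hierarchy [7] adds kernels of higher and higher order. Dynamical mean field theory [8] adds fields that depend on the history of training. Our results show that, in an exact description of a finite model, some such enlargement of the state is unavoidable.

**Which ideas are borrowed?** The equivalence in [2] rests on the fact that a function on $\mathbb R^p$ with gradient of constant length is affine. Its classical relatives concern transnormal functions [9] and metric fibrations [10], and they treat a single map on a complete space. Our main theorem is local and allows any metric. Its rigidity comes from having a continuum of inputs and only finitely many parameters. The new step is Lemma 3.1, which uses a vanishing theorem of Mumford [11]. The link between constant curvature and Hessians proportional to the metric is classical; see [12]. Proposition 6.1 adapts the Busemann function argument of [13].

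**What is not claimed?** The classification concerns exact closure. For approximate closure, and hence for infinite width limits, we treat only the Euclidean case without hidden variables (Section 6). Also, when hidden variables are present, we require the equations to close for every objective that is a function of the state, including regularizers on the hidden variables.

## 2 Notation and Basic Results on Tangent Kernel and Hessian

### 2.1 Notation and preliminaries

A *model* consists of connected open sets $M\subset\mathbb R^p$ and $X\subset\mathbb R^d$, a real-analytic function $f:M\times X\to\mathbb R$, and an analytic positive definite preconditioner $G(w)$. We write $f_x=f(\cdot\,;x)$ and

$$\operatorname{grad}u=G\nabla u,\qquad\Gamma(u,v)=\nabla u^TG\,\nabla v,\qquad K_{(x,z)}=\Gamma(f_x,f_z).$$

Thus $M$ is a Riemannian manifold with metric $G^{-1}$. Plain gradient flow has $G=I$. Other choices give mirror flows and natural gradient flows. Working in a chart, they also give the restriction of training to an invariant submanifold, such as the balanced weights of a linear network. The differential $du$ is always taken in $w$.

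**Definition 2.1 (Size of a model).** The *rank* $N$ is the maximum over $w$ of $\dim\operatorname{span}\{\nabla f_x(w):x\in X\}$. A point where it is attained is *regular*. Let $Y_w$ be the smallest complex projective variety containing the directions of the non-zero vectors $\nabla f_x(w)$. The *feature dimension* is $\delta=\max_w\dim Y_w$.

Always $N\ge\delta+1$. The condition $\delta\ge2$ says only that the tangent features do not lie on an algebraic curve. If the model starts with a dense layer, the gradient in that layer has the form $b(x)\otimes x$, so $\delta\ge d-1$.

### 2.2 Closed dynamics and the Hessian

**Definition 2.2 (Closure).** Training on $n$ samples *closes with $r$ hidden variables* if the following holds for a set of training sets $(x_1,\dots,x_n)$ of positive measure. On some non-empty open subset of $M$ there are smooth functions $q_1,\dots,q_r$ such that, with

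$$\zeta=(f_{x_1},\dots,f_{x_n},q_1,\dots,q_r),$$

every $\Gamma(\zeta_a,\zeta_b)$ is a smooth function of $\zeta$. The open set and the $q_a$ may depend on the training set.

Gradient flow on an objective $\mathcal L(\zeta)$ gives $\dot\zeta_a=-\sum_b\Gamma(\zeta_a,\zeta_b)\,\partial_b\mathcal L$. So closure means that this equation is autonomous for every $\mathcal L$. For $r=0$ it suffices to require this for the square loss with arbitrary labels.

Let $\nu_x=\operatorname{grad}f_x$, and let $H_x$ be the Riemannian Hessian of $f_x$. Then

$$\operatorname{grad}K_{(x,z)}=H_x\nu_z+H_z\nu_x.\tag{2}$$

If $K_{(x,z)}$ is a function of $f_x$ and $f_z$, this vector lies in the span of $\nu_x$ and $\nu_z$. Our analysis consists of solving this constraint.

## 3 Closed dynamics: linear models on spaces of constant curvature

### 3.1 Three geometries

As a warm-up, here are four models that close. Write $k(x,z)=\langle\Phi(x),\Phi(z)\rangle$.

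- The linear model $\langle\Phi(x),w\rangle$ has kernel $k(x,z)$.
- The radial model $\frac12\|w-\Phi(x)\|^2$ has kernel $f_x+f_z-\frac12\|\Phi(x)-\Phi(z)\|^2$.
- The linear model with $w$ on the unit sphere has kernel $k(x,z)-f_xf_z$.
- The model $\langle\Phi(x),u\rangle/t$, with a trained temperature $t$ and the hyperbolic preconditioner $G=t^2I$, has kernel $k(x,z)+f_xf_z$.

They belong to one family. For $\kappa\in\mathbb R$ consider the quadric

$$\mathcal Q_\kappa=\{(\theta,\theta_0)\in\mathbb R^N\times\mathbb R:\ \|\theta\|^2+\kappa\theta_0^2=2\theta_0\}\quad\text{with metric}\quad\|d\theta\|^2+\kappa\,d\theta_0^2 .$$

It has constant curvature $\kappa$. The linear functions $h_x=\langle\Phi(x),\theta\rangle+a(x)\theta_0$ on it satisfy

$$\Gamma(h_x,h_z)=k(x,z)+a(x)h_z+a(z)h_x-\kappa\,h_xh_z.\tag{3}$$

For $\kappa=0$ this follows from $\operatorname{grad}h_x=\Phi(x)+a(x)\theta$. For $\kappa\neq0$, project the covector $(\Phi(x),a(x))$ off the normal covector $(\theta,\kappa\theta_0-1)$. The normal has squared norm $1/\kappa$, and the inner product of the two is $h_x-a(x)/\kappa$, which gives (3).

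### 3.2 General models

Recall that a *Riemannian submersion* is a map $\pi$ with $\Gamma(u\circ\pi,v\circ\pi)=\Gamma(u,v)\circ\pi$ for all $u,v$. It carries gradient flows to gradient flows, so it only discards redundant parameters.

**Theorem 3.1 (Closed dynamics = linear model of constant curvature).** *For a model with $\delta\ge2$ the following are equivalent.*

*(a) For some $n$ with $2\le n<N$, training on $n$ samples closes with no hidden variables.*

*(b) $df_x\wedge df_z\wedge dK_{(x,z)}=0$ for all $w,x,z$.*

*(c) Every regular point $w_0$ has a neighborhood with a Riemannian submersion $(\theta,\theta_0)$ into some $\mathcal Q_\kappa$, sending $w_0$ to $0$, with the following property. For every $x$ with $\nabla f_x(w_0)\ne0$ there are a number $a(x)$ and a locally invertible analytic function $\varphi_x$ such that, near $w_0$,*

$$f(w;x)=\varphi_x(h_x(w)),\qquad h_x=\langle\Phi(x),\theta\rangle+a(x)\,\theta_0.\tag{4}$$

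*Here $\Phi:X\to\mathbb R^N$ satisfies $\langle\Phi(x),\Phi(z)\rangle=K_{(x,z)}(w_0)$.*

*In this case training closes for every $n$, and the tangent kernel is*

$$K_{(x,z)}(w)=\varphi_x'(h_x)\,\varphi_z'(h_z)\Big[K_{(x,z)}(w_0)+a(x)h_z+a(z)h_x-\kappa h_xh_z\Big].\tag{5}$$

See the proof in Appendix C.

**Why is closure so restrictive?** By Eq. (2), the matrix $H_x$ must satisfy one linear constraint for each other input $z$. There are infinitely many constraints and finitely many unknowns. The next lemma, proved in Appendix B, shows that only the obvious solutions survive.

**Lemma 3.1 (Rigidity of the Hessian).** *Let vectors $\nu_x\in\mathbb R^N$ and symmetric matrices $H_x$ depend analytically on $x\in X$. Assume that the $\nu_x$ span $\mathbb R^N$, and that the Zariski closure of their directions has dimension at least two. If*

$$(H_x\nu_z+H_z\nu_x)\wedge\nu_x\wedge\nu_z=0\qquad\text{for all }x,z,$$

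*then $H_x\in\operatorname{span}(I,\nu_x\nu_x^T)$ whenever $\nu_x\ne0$.*

The rank one term is the output non-linearity. The multiple of the identity accounts for the extra feature and the curvature.

### 3.3 Plain gradient flow

In the setting of [2] the conclusion is global and holds in the original parameters. The proof is in Appendix D.

**Theorem 3.2 (A closed Euclidean model is one neuron).** *Let $M=\mathbb R^p$, $G=I$ and $\delta\ge2$, and assume (a). Let $P$ be the orthogonal projection onto the span of all the gradients $\nabla f_x(w)$. Then for every $x$ there are a vector $b(x)$, a number $a(x)$ and a function $\varphi_x$ such that*

$$f(w;x)=\varphi_x\big(\langle b(x),Pw\rangle+a(x)\|Pw\|^2\big)\qquad\text{for all }w\in\mathbb R^p.$$

Thus the non-linear output example of [2] and its radial analogue are the only ones.

## 4 Few hidden variables do not allow feature learning

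Some models close only after an order parameter is added. A balanced linear network of depth $L$ computing $f_x=\langle\beta,x\rangle$ has kernel

$$\|\beta\|^{2-2/L}\big(\langle x,z\rangle+(L-1)f_xf_z/\|\beta\|^2\big),$$

see [3]. It closes with the one hidden variable $\|\beta\|$, and on each level set of $\|\beta\|$ it is a linear model on a sphere. This picture turns out to be general.

**Theorem 4.1 (At most $n-2$ hidden variables $\Rightarrow$ fixed features).** *Suppose training on $n$ samples closes with $r\le n-2$ hidden variables. Assume that the model is large, in the sense that $N>n+r$ and $\delta\ge2r+3$. Then there is an analytic map $q:M\to\mathbb R^s$, with $s\le2r+1$ and independent of the training set, with the following properties.*

*(i) Training on any number of samples closes with the hidden variables $q$.*

*(ii) For almost every $w_0$, the restriction of the model to the level set of $q$ through $w_0$ has the form (4) near $w_0$. Its tangent kernel differs from $K$ by a kernel of rank at most $s$.*

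*(iii) Let $\Phi$ and $a$ be the features of that restriction. The map $(\theta,\theta_0)$ extends to a neighborhood of $w_0$ in $M$ so that, for every $x$ with $\Phi(x)\neq0$ and all $w$ near $w_0$,*

$$f(w;x)=\varphi_x\big(q(w),\ \langle\Phi(x),\theta(w)\rangle+a(x)\,\theta_0(w)\big).$$

The hidden variables therefore act as hyperparameters. They may alter the output non-linearity and the metric, but not the features. The bound on $r$ cannot be improved.

**Proposition 4.1 (The threshold is exact).** *Let $f(w;x)=\langle w_1,x\rangle^2+\langle w_2,x\rangle^2$ on $\mathbb R^{2d}\times\mathbb R^d$, with $G=I$. For $n\le d$, training on $n$ samples closes with $n-1$ hidden variables and no fewer. If $d\ge2n+2$, both size assumptions of Theorem 4.1 hold with $r=n-1$, and its conclusion fails.*

Both results are proved in Appendix E. Table 1 compares the examples.

| Model | Hidden variables | Geometry | Fixed features? |
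|---|---|---|---|
| linear or radial, with non-linear output | $0$ | flat | **Yes** |
| weights of unit norm | $0$ | spherical | **Yes** |
| trained temperature | $0$ | hyperbolic | **Yes** |
| balanced deep linear network | $1$ | a family of spheres | **Yes** |
| phase retrieval | $n-1$ | none of these | **No** |

*Table 1: Size of the hidden state needed to describe training on $n$ samples.*

**Remark 4.1 (The other assumptions are needed).**

1. If $n=N=p$, the predictions are local coordinates and every model closes.
2. Let $g\in SL_2(\mathbb R)$ act on a scalar input by a Möbius map, $f(g;x)=g\cdot x$. A suitable right-invariant metric gives $K_{(x,z)}=1+f_xf_z+f_x^2f_z^2$. This model closes and has $\delta=1$. Yet no invariant metric on $SL_2(\mathbb R)$ has constant curvature [14].
3. With only $p$ possible inputs, take $f(w;i)=w_i$ and any $G$ whose entry $G_{ij}$ depends only on $(w_i,w_j)$. This model closes, and its curvature need not be constant.

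## 5 Optimization of closed models

The kernel (5) is not constant. Nevertheless, training produces a kernel expansion in the *initial* kernel.

**Corollary 5.1 (Representer theorem).** *Assume the equivalent conditions of Theorem 3.1. Let*

$$\dot w=\sum_{i=1}^nc_i(t)\operatorname{grad}f_{x_i},\qquad w(0)=w_0,$$

*with arbitrary piecewise continuous $c_i$. Suppose the trajectory consists of regular points at which no $\nabla f_{x_i}$ vanishes. Then there are coefficients $\alpha_0(t),\dots,\alpha_n(t)$ such that, for every $x$ whose gradient does not vanish along the trajectory,*

$$f(w(t);x)=\varphi_x\Big(\sum_{i=1}^n\alpha_i(t)\,K_{(x,x_i)}(w_0)+\alpha_0(t)\,a(x)\Big).$$

The freedom in $c_i$ covers every differentiable loss of the predictions and every mini-batch schedule in continuous time. The proof is in Appendix F.

## 6 Approximate closure and wide networks

For wide networks closure can only be expected to hold approximately. In the Euclidean case there is a robust statement with no dependence on the number of parameters. It uses large balls in place of analyticity.

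**Proposition 6.1 (Nearly closed $\Rightarrow$ nearly linear, up to the output).** *Let $G=I$, let $f_x$ be twice differentiable, and let $0\le\epsilon<1$. Suppose that for a positive continuous function $b$,*

$$(1-\epsilon)^2\,b(f_x)\le K_{(x,x)}\le b(f_x)\qquad\text{on }B(w_0,R).$$

*Let $\psi'=b^{-1/2}$. Then for every $R_0\le R$, the function $\psi(f_x)$ is within $3\sqrt\epsilon\,R_0+R_0^2/R$ of an affine function on $B(w_0,R_0)$.*

See Appendix F. Suppose a sequence of networks has, on balls of every fixed radius, a diagonal kernel entry that converges in this sense to a positive function of the prediction. Then the networks transition to linearity once an output non-linearity is removed. For constant $b$ this is a converse, at the level of function values, to Proposition 2.3 of [2].

## A Counting State Variables

We repeatedly use the fact that a non-zero analytic function on a connected open set vanishes only on a closed null set. In particular, almost every $w$ is regular.

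Almost every $w$ also has $\dim Y_w=\delta$. Indeed, at a maximizing $w$, some $\delta+1$ partial derivatives of $f$, viewed as functions of $x$, satisfy no non-trivial homogeneous polynomial relation. In each degree this is witnessed by a non-zero determinant that is analytic in $w$. There are countably many degrees.

For $S=(x_1,\dots,x_j)$, let $\mathcal A_S$ consist of $f_{x_1},\dots,f_{x_j}$ and all expressions built from them by iterating $\Gamma$. Each expression is analytic in $(w,S)$. Define

$$W_S(w)=\operatorname{span}\{du(w):u\in\mathcal A_S\},\qquad D(j)=\max_{w,\;S\in X^j}\dim W_S(w),\qquad D(0)=0.$$

The maximum is attained on an open dense set.

**Lemma A.1.** *If training on $n$ samples closes with $r$ hidden variables and $n+r<N$, then $D(j)-j$ is non-decreasing for $0\le j\le n$ and is at most $r$.*

*Proof.* Take a training set $S$ as in Definition 2.2. By the chain rule every $u\in\mathcal A_S$ is a smooth function of $\zeta$, so $\dim W_S\le n+r$ on an open set of $w$. Hence all minors of size $n+r+1$ vanish for every $w$. This holds for a set of $S$ of positive measure, so they vanish identically. Thus $D(j)\le D(n)\le n+r<N$ for $j\le n$.

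Now choose $(w,S)$ attaining $D(j)$ with $w$ regular. Since $D(j)<N$, some $df_x$ lies outside $W_S(w)$. Therefore $D(j+1)\ge D(j)+1$. ∎

## B Proof of Lemma 3.1

We use three facts about irreducible complex projective varieties. The first two are standard [15], and the third is Mumford's vanishing theorem [11].

- **(F1)** Such a variety $Y$ has a normalization $\tilde Y\to Y$, a finite surjective morphism from a normal irreducible projective variety. The pull-back $L$ of $\mathcal O(1)$ is ample.
- **(F2)** If $\tilde Y$ is normal of dimension at least two, a function that is regular outside a finite set is constant.
- **(F3)** If $\tilde Y$ is normal of dimension at least two and $L$ is ample, then $H^1(\tilde Y,L^{-1})=0$.

Let $Y\subset\mathbb P(\mathbb C^N)$ be the Zariski closure of the directions $[\nu_x]$. It is irreducible, because analytic functions on $X$ form an integral domain. It lies in no hyperplane, and $N\ge3$.

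For $\eta\in\mathbb C^N\setminus\{0\}$, consider the following linear system for a complex symmetric matrix $T$:

$$(T\nu_z+H_z\eta)\wedge\eta\wedge\nu_z=0\qquad\text{for all }z\in X.\tag{6}$$

By assumption, $T=H_x$ solves it when $\eta=\nu_x$.

**Step 1: for every $\eta\ne0$, the homogeneous system has solution space $\operatorname{span}(I,\eta\eta^T)$.**

These two matrices are independent solutions. Conversely, let $E$ be a solution. Then $Ev\wedge\eta\wedge v=0$ for all $[v]\in Y$. Let $\Pi:\mathbb C^N\to\mathbb C^N/\mathbb C\eta$ be the quotient map. Every $[v]\in Y$ other than $[\eta]$ lies in $\ker(\Pi E-t\Pi)$ for some $t\in\mathbb C$.

Since $\Pi$ is onto, so is $\Pi E-t\Pi$ for all but finitely many $t$. For those $t$ the kernel is a line, spanned by the vector of signed maximal minors, which is polynomial in $t$. Hence $Y$ lies in the union of the point $[\eta]$, a variety of dimension at most one, and finitely many exceptional kernels.

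As $Y$ is irreducible of dimension at least two, it lies in one exceptional kernel. As $Y$ spans, $\Pi E=t\Pi$. So $E-tI=\eta\beta^T$ for some $\beta$, and symmetry forces $\beta$ to be a multiple of $\eta$.

**Step 2: the system is solvable on all of $Y$.**

The coefficients of (6) are linear in $\eta$ and its right-hand sides are quadratic in $\eta$. So finitely many $z$ give an equivalent system for all $\eta$ at once. By Step 1 its matrix has constant rank. Solvability is then the vanishing of minors of the augmented matrix, a Zariski closed condition on $[\eta]$. It holds at every $[\nu_x]$, hence on $Y$.

Cramer's rule now gives a Zariski open cover $\{U_i\}$ of $Y$ and regular solutions $T_i$ over $U_i$, homogeneous of degree one in $\eta$. By Step 1, on overlaps

$$T_i-T_j=\lambda_{ij}I+\mu_{ij}\,\eta\eta^T,$$

where $\mu_{ij}$ is regular and homogeneous of degree $-1$.

Pull everything back to $\tilde Y$. Then $(\mu_{ij})$ is a Čech cocycle with values in $L^{-1}$. By (F3), $\mu_{ij}=\mu_i-\mu_j$ for local sections $\mu_i$. Replacing $T_i$ by $T_i-\mu_i\eta\eta^T$, we may assume that the $T_i$ differ only by multiples of $I$.

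**Step 3: one coefficient is constant.**

Fix $z$ with $\nu_z\neq0$. Outside the finitely many points of $\tilde Y$ above $[\nu_z]$, Eq. (6) gives unique regular coefficients with

$$T_i\nu_z+H_z\eta=A_i\,\eta+B_i\,\nu_z.$$

Adding a multiple of $I$ to $T_i$ changes only $B_i$. So the $A_i$, which have degree zero, glue to a single function. By (F2) it is a constant, which we call $\alpha_z$.

**Step 4: conclusion.**

For each $x$ with $\nu_x\ne0$, evaluate some $T_i$ at a point above $[\nu_x]$, with $\eta=\nu_x$. By Step 1 the result equals $H_x'=H_x+\mu_x\nu_x\nu_x^T$ plus a multiple of $I$, for some $\mu_x\in\mathbb C$.

Let $\nu_x,\nu_z$ be independent. The vector $H'_x\nu_z+H'_z\nu_x$ lies in their span, and by Step 3 its $\nu_x$-coefficient is $\alpha_z$. Exchanging $x$ and $z$, its $\nu_z$-coefficient is $\alpha_x$. So $E_x=H_x'-\alpha_xI$ satisfies

$$E_x\nu_z=-E_z\nu_x.$$

For pairwise independent $\nu_x,\nu_y,\nu_z$, this identity and symmetry give

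$$\nu_y^TE_x\nu_z=-\nu_y^TE_z\nu_x=\nu_x^TE_y\nu_z=-\nu_y^TE_x\nu_z.$$

So $\nu_y^TE_x\nu_z=0$ for a dense set of $(y,z)$. Since the $\nu_y$ span, $E_x=0$. Thus $H_x=\alpha_xI-\mu_x\nu_x\nu_x^T$, and the coefficients are real because $H_x$ is. ∎

## C Proof of Theorem 3.1

**(a) ⇒ (b).** Lemma A.1 gives $D(2)\le2$, which implies (b).

**(c) ⇒ (a).** Eq. (3) and the chain rule give (5). Since $h_x=\varphi_x^{-1}(f_x)$, training closes for every $n$. In particular it closes for $n=2<N$.

**(b) ⇒ (c).** We proceed in four steps.

**Step 1: removing redundant parameters.**

Choose $z_1,\dots,z_N$ such that the $df_{z_i}(w_0)$ are independent. On a small neighborhood of $w_0$, the map $\pi=(f_{z_1},\dots,f_{z_N})$ is a submersion with connected fibers onto a connected open set $B\subset\mathbb R^N$. Every $df_x$ lies in the span of the $df_{z_i}$, so $f_x$ is a function on $B$.

By (b), $dK_{(x,z)}$ lies in the same span when $df_x,df_z$ are independent, and by continuity it does so for all $x,z$. So the kernel is also a function on $B$. The positive definite matrix $(K_{(z_i,z_j)})$ is therefore a preconditioner on $B$, for which $\pi$ is a Riemannian submersion. From now on we work on $B$, where the gradients span the tangent space.

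**Step 2: the Hessian.**

By Eq. (2) and Appendix A, Lemma 3.1 applies at a dense set of points of $B$. By continuity, its conclusion holds wherever $df_x\ne0$.

In particular $\operatorname{grad}f_x$ is an eigenvector of $H_x$, so its length is locally a function of $f_x$. Hence some function $\rho$ of $f_x$ has a gradient $\nu$ of unit length. The Hessian of $\rho$ lies in $\operatorname{span}(I,\nu\nu^T)$ and annihilates $\nu$. Thus, for some analytic function $\lambda$,

$$\nabla_V\nu=\lambda V^\perp,\qquad V^\perp=V-\langle V,\nu\rangle\nu.\tag{7}$$

**Step 3: the curvature is constant.**

Put $\xi=-\operatorname{grad}\lambda-\lambda^2\nu$. Differentiating (7) and antisymmetrizing gives

$$R(U,V)\nu=\langle\xi,V\rangle U^\perp-\langle\xi,U\rangle V^\perp.$$

In terms of the curvature operator $\mathcal R$ on bivectors, which is symmetric, this says

$$\mathcal R(Z\wedge\nu)=Z\wedge\xi\qquad\text{for all }Z\perp\nu.$$

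Let $\nu',\xi'$ belong to a second input, with $\nu'$ not parallel to $\nu$, and let $c=\langle\nu,\nu'\rangle$. Then

$$\mathcal R(\nu'\wedge\nu)=(\nu'-c\nu)\wedge\xi=-(\nu-c\nu')\wedge\xi'.$$

Wedging with $\nu-c\nu'$ gives $(1-c^2)\,\nu\wedge\nu'\wedge\xi=0$, so $\xi\in\operatorname{span}(\nu,\nu')$. The vectors $\nu'$ span a space of dimension $N\ge3$. Hence $\xi=\kappa_x\nu$ for a scalar $\kappa_x$.

It follows that $\mathcal R(\nu'\wedge\nu)=\kappa_x\,\nu'\wedge\nu$, so $\kappa_x$ does not depend on $x$. These bivectors span all bivectors, so $\mathcal R=\kappa\,\mathrm{Id}$ at each point. By Schur's lemma, valid in dimension at least three, $\kappa$ is constant on $B$. Finally, $\xi=\kappa\nu$ shows that $\lambda$ is locally a function of $\rho$, with

$$\lambda'+\lambda^2=-\kappa.\tag{8}$$

**Step 4: the linear model.**

Identify $w_0$ with its image in $B$, and normalize $\rho(w_0)=0$. Let $\Phi(x)$ be $\operatorname{grad}f_x(w_0)$ written in an orthonormal basis. Define $h_x=\psi(\rho)$, where

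$$\psi(0)=0,\qquad\psi'(\rho)=\|\Phi(x)\|\exp\int_0^\rho\lambda.$$

Then $f_x=\varphi_x(h_x)$ with $\varphi_x$ locally invertible. We have $\psi''=\lambda\psi'$, and by (8), $\psi'''=-\kappa\psi'$. With $a(x)=\psi''(0)$, Eq. (7) gives

$$\operatorname{Hess}h_x=\psi''\,I=(a(x)-\kappa h_x)\,I.\tag{9}$$

Let $\operatorname{sn}$ solve $\operatorname{sn}''=-\kappa\operatorname{sn}$ with $\operatorname{sn}(0)=0$ and $\operatorname{sn}'(0)=1$. At the point $\exp_{w_0}(te)$, where $\|e\|=1$, set

$$\theta=\operatorname{sn}(t)\,e,\qquad\theta_0=\int_0^t\operatorname{sn}.$$

This map takes values in $\mathcal Q_\kappa$. It pulls the metric of $\mathcal Q_\kappa$ back to $dt^2+\operatorname{sn}(t)^2\|de\|^2$, which is the metric of constant curvature $\kappa$ in polar coordinates. So it is a local isometry from $B$.

Along each geodesic from $w_0$, Eq. (9) reads $h_x''=a(x)-\kappa h_x$, with $h_x(0)=0$ and $h_x'(0)=\langle\Phi(x),e\rangle$. Its solution is $\langle\Phi(x),\theta\rangle+a(x)\theta_0$. This proves (4). ∎

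## D Proof of Theorem 3.2

We use the theorem of Levi-Civita and Segre (see [16]): a connected hypersurface of $\mathbb R^p$ with constant principal curvatures is an open piece of a hyperplane or of a round cylinder $S^{k-1}\times\mathbb R^{p-k}$ with $2\le k\le p$.

Fix $x$ with $f_x$ non-constant, and a regular point $w_0$ with $\nabla f_x(w_0)\neq0$. Pull $\rho$ and $\lambda$ from Appendix C back to $\mathbb R^p$, and let $\nu=\nabla\rho$. Let $\Sigma$ be a small connected piece of the level set of $f_x$ through $w_0$.

**Step 1: the shape of one level set.**

Since $\|\nu\|=1$, the gradient lines of $\rho$ are straight. So for $w\in\Sigma$ and small $t$,

$$\nabla f_x(w+t\nu(w))=F(t)\,\nu(w),\qquad F(t)=\langle\nabla f_x(w_0+t\nu(w_0)),\nu(w_0)\rangle.$$

By analyticity this holds for all real $t$. Differentiating along a principal direction $e$ of $\Sigma$, with principal curvature $\chi$, gives

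$$(1+t\chi)\,H_x(w+t\nu)\,e=F(t)\,\chi\,e.$$

Thus either $\chi=0$ or $F(-1/\chi)=0$. The zeros of $F$ are countable, so the principal curvatures are constant on $\Sigma$.

If $\Sigma$ is flat, $f_x$ is locally a function of a linear form, and we pass to Step 4. Otherwise, after changing its sign and adding a constant, $\rho$ equals $\tau=\|P_x(w-c)\|$ for an orthogonal projection $P_x$ of rank at least two.

**Step 2: a dichotomy.**

For an input $z$, let $Z$ be the component of $\nabla f_z$ orthogonal to $\nu$. The Hessian of $\tau$ is $(P_x-\nu\nu^T)/\tau$. A Riemannian submersion preserves Hessians on vectors orthogonal to its fibers. So (7) and (8) give

$$\|P_xZ\|^2=\gamma(\tau)\|Z\|^2,\qquad\gamma=\tau\lambda,\qquad\tau\gamma'=\gamma-\gamma^2-\kappa\tau^2.$$

Choose $z$ with $Z(w_0)\ne0$. Along the whole line through $w_0$ in direction $\nu(w_0)$, define $Z$ using the fixed vector $\nu(w_0)$. Then $\|P_xZ\|^2/\|Z\|^2$ is a bounded quotient of analytic functions. Hence $\gamma$ extends to a bounded analytic solution of the same differential equation on $\mathbb R$.

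Boundedness forces $\kappa=0$, since otherwise $\gamma'\sim-\kappa\tau$. The solutions are then $0$ and $\tau/(\tau+\tau_0)$. Only $\gamma\equiv0$ and $\gamma\equiv1$ are bounded.

**Step 3: $\gamma\equiv0$ is impossible.**

In that case $P_x\nabla f_z$ is parallel to $\nu$ for all $z$. Take a skew matrix $J$ supported on the range of $P_x$ with $J\nu(w_0)\ne0$. Then $\langle\nabla\rho_z,J(w-c)\rangle=0$ near $w_0$. Differentiating at $w_0$ gives

$$\operatorname{Hess}\rho_z\cdot J\nu=(\beta/\tau_x)\,J\nu,\qquad\beta=\langle\nabla\rho_z,\nu\rangle,$$

where $\tau_x$ is the radius of $\Sigma$.

For $z$ near $x$ we have $\beta\ne0$. By Step 1 the level set of $f_z$ is then a cylinder, of radius $\tau_z=\tau_x/|\beta|$. Also $\lambda_z(w_0)$ is close to $\lambda_x(w_0)=0$, so Step 2 gives $\gamma\equiv0$ for $z$ as well. Exchanging $x$ and $z$ yields $\tau_x=\tau_z/|\beta|$, so $|\beta|=1$. Thus the gradients at $w_0$ are parallel for all $z$ near $x$, and by analyticity for all $z$. This contradicts $N\ge3$.

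**Step 4: conclusion.**

In the curved case we therefore have $\gamma\equiv1$. All gradients lie in the range of $P_x$, near $w_0$ and hence everywhere. The vectors $\nu(w)$ span that range, so $P_x=P$.

In both cases $f_x$ is locally a function of some $h=\langle b,Pw\rangle+a\|Pw\|^2$. By analyticity $df_x\wedge dh=0$ on $\mathbb R^p$. The level sets of $h$ are connected, because $P$ has rank at least three. So $f_x$ is constant on every regular level set. It is also constant on the critical one, if there is one, since that set is a translate of $\ker P$. ∎

## E Proofs of Theorem 4.1 and Proposition 4.1

### E.1 Proof of Theorem 4.1

**Step 1: hidden variables that do not depend on the data.**

By Lemma A.1, $D(j)-j$ is non-decreasing with values in $\{0,\dots,r\}$. Since $r+2\le n$, it cannot increase at each of the steps from $j=1$ to $j=r+2$. So there is $j$ with $1\le j\le r+1$ and

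$$D(j+1)=D(j)+1.$$

Put $s=D(j)$. Then $s\le2r+1$ and $s<N$.

Take $S\in X^j$, and let $S'$ be $S$ with its first entry replaced by $x$. For $(w,S,x,z)$ in an open dense set, both $W_S$ and $W_{S'}$ have dimension $s$, with $df_x\notin W_S$ and $df_z\notin W_{S'}$. As $D(j+1)=s+1$, on this set

$$W_{S\cup x}=W_S+\mathbb R\,df_x,\qquad W_{S'\cup z}=W_{S'}+\mathbb R\,df_z.$$

Since $W_{S'}\subset W_{S\cup x}$, we obtain

$$dK_{(x,z)}\in W_{S'\cup z}\subset W_S+\mathbb R\,df_x+\mathbb R\,df_z.$$

Fix one point of this set. Keep its $S$, and choose $q_1,\dots,q_s\in\mathcal A_S$ with $\Omega=dq_1\wedge\dots\wedge dq_s\ne0$ at that point. Then

$$\begin{aligned}\Omega\wedge d\Gamma(q_a,q_b)&=0,&\Omega\wedge df_x\wedge d\Gamma(f_x,q_a)&=0,\\ \Omega\wedge df_x\wedge dK_{(x,x)}&=0,&\Omega\wedge df_x\wedge df_z\wedge dK_{(x,z)}&=0.\end{aligned}\tag{10}$$

These identities hold on an open set of $(w,x,z)$, hence everywhere.

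We have $N\ge\delta+1\ge s+3$. So almost every training set, of any size, has a point $w$ at which $\Omega\wedge df_{x_i}\wedge df_{x_l}\ne0$ for all $i\neq l$. Near that point, (10) expresses each required bracket as a function of $q$ and at most two predictions. This proves (i).

**Step 2: the level sets.**

Almost every $w_0$ satisfies three conditions: $\Omega\ne0$; $\dim Y_{w_0}=\delta$; and the span of all $dq_a$ and $df_x$ has maximal dimension. Fix such a point. Let $M_0$ be a small connected piece of the level set of $q$ through it, with the induced metric. Then $w_0$ is a regular point of the model restricted to $M_0$.

Restricting covectors to $M_0$ is a linear map with kernel of dimension $s$. So the restricted model has feature dimension at least $\delta-s\ge2$. With $\Lambda=(\Gamma(q_a,q_b))^{-1}$, its kernel is

$$K^0_{(x,z)}=K_{(x,z)}-\sum_{a,b}\Gamma(f_x,q_a)\,\Lambda_{ab}\,\Gamma(q_b,f_z).$$

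The correction has rank at most $s$. By (10), $df_x\wedge df_z\wedge dK^0_{(x,z)}=0$ on $M_0$. The implication (b) ⇒ (c) of Theorem 3.1 now gives (ii).

**Step 3: moving between level sets.**

The vector fields $V_a=\sum_b\Lambda_{ab}\operatorname{grad}q_b$ satisfy $V_aq_b=1$ if $a=b$ and $0$ otherwise. If $\Phi(x)\ne0$, then by (10) each $V_af_x$ is a function of $(q,f_x)$ near $w_0$.

Given $w$ near $w_0$, follow the field $\sum_a(q_a(w_0)-q_a(w))V_a$, with these coefficients frozen, for unit time. We reach a point $\sigma(w)\in M_0$ that does not depend on $x$. On the way, $q$ moves along a segment, and $f_x$ solves a scalar differential equation determined by $x$ and $q(w)$. Hence $f_x(w)$ is a function of $q(w)$ and $f_x(\sigma(w))$. Composing $(\theta,\theta_0)$ with $\sigma$ gives (iii). ∎

### E.2 Proof of Proposition 4.1

Write $w=w_1+\mathrm iw_2\in\mathbb C^d$ and $u_j=w^Tx_j$, so that $f_{x_j}=|u_j|^2$. For linearly independent inputs, the $u_j$ are independent complex linear functions of $w$. Their real and imaginary parts have constant mutual kernel.

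The map $w\mapsto e^{\mathrm i\alpha}w$ is an isometry. So $\Gamma$ preserves the class of functions of $(u_1,\dots,u_n)$ that are invariant under a common phase. Where no $u_j$ vanishes, these are locally the functions of the $n$ predictions and the $n-1$ relative phases $\arg(u_j/u_1)$. Hence training closes with $n-1$ hidden variables.

Conversely, $K_{(x_1,x_j)}=4\langle x_1,x_j\rangle\operatorname{Re}(u_j\bar u_1)$. At a generic point these entries and the predictions determine the relative phases locally. So $D(n)\ge2n-1$, and by the first part of the proof of Lemma A.1 at least $n-1$ hidden variables are needed.

The gradient is $2(w^Tx)\,x$, and its direction determines that of $x$. So $\delta\ge d-1$ and $N\ge d$, and the size assumptions hold for $r=n-1$ when $d\ge2n+2$. But conclusion (i) would close training on $d$ samples with at most $2n-1<d-1$ hidden variables, which is impossible. ∎

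## F Proofs of Corollary 5.1 and Proposition 6.1

### F.1 Proof of Corollary 5.1

Theorem 3.1 applies at every point of the trajectory. Two locally invertible functions of $f_x$ whose Hessians on $B$ are multiples of $I$ differ by an affine map, since a non-affine change adds a rank one term. By (9), the function $h_x$ defined near $w_0$ therefore continues analytically along the trajectory. So does $\varphi_x$, which stays single-valued because the continuation takes place on the real line. Identity (3) persists, with $k=K(w_0)$.

Put $\tilde c_i=c_i\,\varphi'_{x_i}(h_{x_i})$. Then $h_x(0)=0$ and

$$\dot h_x=\sum_i\tilde c_i\,k(x,x_i)+a(x)\sum_i\tilde c_i\,h_{x_i}+h_x\sum_i\tilde c_i\big(a(x_i)-\kappa h_{x_i}\big).$$

This is a linear equation for $h_x$, in which $x$ enters only through $k(x,x_i)$ and $a(x)$. Variation of constants gives the claim. ∎

### F.2 Proof of Proposition 6.1

Take $w_0=0$ and $g=\psi(f_x)-\psi(f_x(0))$. Then $1-\epsilon\le\|\nabla g\|\le1$ on $B(0,R)$. Fix $0<\ell\le R$. Following the gradient curve through $0$ for length $\ell$ in each direction gives points $w_\pm$ with

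$$\|w_\pm\|\le\ell,\qquad\pm g(w_\pm)\ge(1-\epsilon)\ell.$$

For $\|w\|\le R_0$,

$$\|w-w_\pm\|\le\frac{\|w-w_\pm\|^2+\ell^2}{2\ell}\le\ell+\frac{R_0^2}{2\ell}-\frac{\langle w,w_\pm\rangle}{\ell}.$$

Set $u=w_+/\ell$, $v=-w_-/\ell$ and $\eta=\epsilon\ell+R_0^2/(2\ell)$. Since $g$ is $1$-Lipschitz,

$$\langle u,w\rangle-\eta\le g(w)\le\langle v,w\rangle+\eta.$$

Applying this at $w$ and at $-w$ gives $|\langle u-v,w\rangle|\le2\eta$. Hence $|g(w)-\frac12\langle u+v,w\rangle|\le2\eta$. The choice $\ell=\min(R,R_0/\sqrt\epsilon)$ gives $2\eta\le3\sqrt\epsilon\,R_0+R_0^2/R$. ∎
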